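# The Minimax Regret of Smoothed Online Learning with an Unknown Base Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online classification with arbitrary labels against an adaptive adversary whose instances are $\sigma$-smooth with respect to an unknown measure. For a class of VC dimension $d$, the minimax regret after $T$ rounds was known to lie between $\sqrt{dT/\sigma}$ and $\sqrt{dT/\sigma}\,\ln^{5/2}T$, up to constants. We prove that it is

$$\Theta\Big(\sqrt{dT\ln(T/d)/\sigma}\Big)$$

whenever $\sigma\le 1/2$, $T\ge 16d/\sigma^2$ and $d\ge\max\{6,\ln(4T/d)\}$. In particular, the rate $\sqrt{dT/\sigma}$ is not attainable in general. The upper bound holds for all $\sigma$ and all $T\ge d$, needs no knowledge of $\sigma$, and extends to regression. Its proof compares convex functionals of a dependent sample with those of an independent sample, and then applies PAC-Bayesian analysis to martingales. The lower bound reuses the same probability mass at logarithmically many time scales.

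## 1 Introduction

Smoothed analysis was brought to online learning by Rakhlin et al. (2011) as a middle ground between independent and worst-case data. The adversary may adapt to the past and choose the labels freely. Each instance, however, must be drawn from a distribution with density at most $1/\sigma$ with respect to a fixed base measure $\mu$. Haghtalab et al. (2021) and Block et al. (2022) showed that a learner who knows $\mu$ can achieve regret $\sqrt{dT}$, up to logarithmic factors, for every class of VC dimension $d$. Block et al. (2022) also showed that the dependence on $1/\sigma$ must become polynomial when $\mu$ is unknown.

Positive results for unknown $\mu$ came later. Wu et al. (2023) treated special cases by repeatedly rebuilding a cover of the class on the observed instances. Block et al. (2024) analyzed empirical risk minimization in well-specified models. Blanchard (2025) gave the first sublinear bound for general VC classes with adversarial labels. His recursive covering algorithm has regret $O(\sqrt{dT/\sigma}\,\ln^{5/2}T)$, and he proved a lower bound of order $\min\{T,\sqrt{dT/\sigma}\}$ for $\sigma\le1/2$. More recently, Chen and Yu (2026) studied the regression problem, and Buzaglo and Hazan (2026) studied oracle-efficient learning with stochastic instances. To our knowledge, no earlier work determines the logarithmic factor or shows that one is needed.

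One of our lemmas draws on the treatment of dependent samples by Seldin et al. (2011). Generalizing a lemma of Maurer (2004), they bound a convex function of variables with constant conditional mean by replacing the variables, from the last to the first, with independent ones. They then apply PAC-Bayesian analysis with a prior that depends on the unknown environment but not on the sample, a device also used by Lever et al. (2010). We adapt the first step to smooth adversaries. Our union bound over a cover, written with a uniform prior, resembles the second. The unknown $\mu$ enters only through the prior, so the learner never needs it.

The main difficulty is that there are logarithmically many time scales, and each can contribute $\sqrt{dT/\sigma}$ to the regret. Bounding them separately is too wasteful. We use a Gibbs distribution on a random half of the past sample, in the spirit of dropout perturbations (van Erven et al., 2014) and sampled fictitious play (Li and Tewari, 2018). The squares of its disagreement probabilities sum to $O(d)$ over the whole past sample, which allows a single Cauchy–Schwarz step across all the scales. The lower bound shows that this step is tight. Like the earlier lower bounds, it hides information about the labels in the support of $\mu$. It gains the extra factor by using each point at many scales.

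Section 2 states the results. Section 3 proves the comparison lemma and applies it to covers. Section 4 proves the PAC-Bayesian bound, Section 5 the regret bound, and Section 6 the lower bound. Section 7 discusses what remains open.

## 2 Main Results

Let $\mu$ be a probability measure on $\mathcal X$ and let $\sigma\in(0,1]$. A sequence $X_1,\dots,X_T$ adapted to a filtration $(\mathcal F_t)$ is *$\sigma$-smooth* if the law of $X_t$ given $\mathcal F_{t-1}$ has a density $p_t\le1/\sigma$ with respect to $\mu$. Our first tool is a counterpart, for such sequences, of Lemma 1 of Seldin et al. (2011).

**Lemma 1.** *Let $X_1,\dots,X_T$ be $\sigma$-smooth, let $n=T\lceil1/\sigma\rceil$, and let $Z_1,\dots,Z_n$ be independent with law $\mu$. Let $\Psi\ge0$ be a measurable, convex and nondecreasing function of finitely supported nonnegative measures on $\mathcal X$. Then*

$$\mathbb E\,\Psi\Big(\sum_{t=1}^T\delta_{X_t}\Big)\le\mathbb E\,\Psi\Big(2\sum_{i=1}^n\delta_{Z_i}\Big).$$

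The remaining results concern the following game. Let $\mathcal H$ be a class of functions $\mathcal X\to\{0,1\}$ of VC dimension at most $d$, where $1\le d\le T$. We take classes to be countable to avoid measurability questions. The adversary secretly fixes $\mu$. In round $t$ it chooses $p_t\le1/\sigma$, draws $X_t$, and chooses a label $Y_t\in\{0,1\}$. Its choices may depend on the entire past, and $Y_t$ may depend on $X_t$. The learner sees $X_t$, makes a randomized prediction $\hat Y_t$, and then sees $Y_t$. With $\ell_t(h)=\mathbf 1\{h(X_t)\ne Y_t\}$, the regret is

$$\mathrm{Reg}_T=\sum_{t=1}^T\mathbf 1\{\hat Y_t\neq Y_t\}-\min_{h\in\mathcal H}\sum_{t=1}^T\ell_t(h).$$

If the adversary chooses $\mu$ at random, the upper bounds apply conditionally on that choice.

Throughout, let

$$\Lambda=\ln(4T/d),\qquad D=d\Lambda .$$

Note that $D\ge d$, $D\ge\ln(4T)$ and $D\le2T$. Define the counting measure and the cumulative density by

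$$N_t=\sum_{s\le t}\delta_{X_s},\qquad Q_t=\sum_{s\le t}p_s,$$

and write $Q_t(A)=\int_AQ_t\,d\mu$. The letters $c,C,C_0,C_1$ denote positive universal constants.

### 2.1 PAC-Bayesian Analysis of Disagreement Based on Lemma 1

For a distribution $\rho$ over pairs of hypotheses, let

$$V_\rho(x)=\rho\{(h,h'):h(x)\ne h'(x)\}.$$

The next theorem transfers a bound on the *square* of this function from the sample to the cumulative density.

**Theorem 2.** *Let $X_1,\dots,X_T$ be $\sigma$-smooth and let $\sigma T\ge d$. With probability at least $1-3e^{-D}$, both of the following hold.*

*For all $t\le T$, all integers $m\ge1$ and all $\rho$,*

$$\int\min\{mV_\rho,1\}^2\,Q_t\,d\mu\le6\sum_{s\le t}\min\{mV_\rho(X_s),1\}^2+800\,mD.\tag{1}$$

*For all $0\le\tau<t\le T$ and all sets $A=\{h\neq h'\}$ with $h,h'\in\mathcal H$,*

$$N_t(A)-N_\tau(A)\le2\big(Q_t(A)-Q_\tau(A)\big)+71D.\tag{2}$$

### 2.2 Regret Bound

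Let $k=\lceil142D\rceil$. The learner proceeds in epochs.

1. When an epoch starts after round $\tau$, choose a set $G\subseteq\mathcal H$ with one hypothesis for each labeling of $X_1,\dots,X_\tau$ realized by $\mathcal H$. Let $\bar h\in G$ denote the representative of $h$. For $\tau=0$, the set $G$ is a singleton.
2. In round $t$, draw fresh independent fair bits $B_1,\dots,B_{t-1}\in\{0,1\}$. Draw $h\in G$ from the Gibbs distribution
$$\gamma_{t,B}(h)\propto\exp\Big(-\sum_{s<t}B_s\ell_s(h)\Big)$$
and predict $h(X_t)$.
3. End the epoch as soon as some $h\in\mathcal H$ has disagreed with $\bar h$ in $k$ rounds of the epoch.

The strategy uses neither $\mu$ nor $\sigma$.

**Theorem 3.** *For every $\sigma\in(0,1]$ and every $\sigma$-smooth adaptive adversary, this strategy satisfies*

$$\mathbb E\,\mathrm{Reg}_T\le C\sqrt{\frac{dT\ln(4T/d)}{\sigma}} .$$

**Corollary 4.** *The same bound is attainable for classes of $[0,1]$-valued functions of pseudo-dimension at most $d$, with predictions in $[0,1]$ and adversarially chosen convex $1$-Lipschitz losses that are revealed after each prediction.*

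### 2.3 Lower Bound

**Theorem 5.** *Let $d\ge6$, $\sigma\le1/2$ and $\sigma T\ge16d$, and put*

$$L=\min\Big\{\Big\lfloor \frac d6\Big\rfloor,\ \Big\lfloor\log_8\frac{\sigma T}{2d}\Big\rfloor\Big\}.$$

*There are a finite class of VC dimension at most $d$ and a randomized $\sigma$-smooth adversary such that every learner has*

$$\mathbb E\,\mathrm{Reg}_T\ge\frac1{160}\sqrt{\frac{dTL}{\sigma}} .$$

*This holds even if the learner knows $\sigma$. It also holds for predictions in $[0,1]$ under the absolute loss.*

### 2.4 Comparison of Theorem 3 with Theorem 5

Suppose that $d\ge 6$, $\sigma\le1/2$ and $T\ge16d/\sigma^2$. Then $\sigma T/(2d)\ge\sqrt{4T/d}$, so $L\ge c\min\{d,\Lambda\}$. The minimax regret $\mathcal R(d,T,\sigma)$ of the hardest class of VC dimension at most $d$ therefore satisfies

$$c\sqrt{\frac{dT\min\{d,\Lambda\}}{\sigma}}\le\mathcal R(d,T,\sigma)\le C\sqrt{\frac{dT\Lambda}{\sigma}} .$$

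The two sides match when $d\ge\Lambda$. Relative to Blanchard (2025), the upper bound is smaller by a factor of order at least $\ln^2T$, and the lower bound is larger by a factor of order $\sqrt{\min\{d,\Lambda\}}$.

## 3 Proof of Lemma 1 and an Application

**Proof of Lemma 1.** The backward replacement follows Seldin et al. (2011). A single step uses rejection sampling, as in the couplings of Haghtalab et al. (2021) and Block et al. (2022). Those couplings draw enough points to make failure unlikely. Here convexity lets us tolerate a constant probability of failure.

Let $r=\lceil1/\sigma\rceil$ and let $X$ have a density $p\le1/\sigma$. Mark each of $Z_1,\dots,Z_r$ independently with probability $\sigma p(Z_i)$. Some point is marked with probability $\alpha=1-(1-\sigma)^r\ge1/2$. Given this event, the first marked point has density $p$. Hence, for any convex nondecreasing $\psi$ and any fixed measure $\nu$,

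$$\begin{aligned}
\mathbb E\,\psi\Big(\nu+2\sum_{i\le r}\delta_{Z_i}\Big)&\ge\alpha\,\mathbb E\,\psi(\nu+2\delta_X)+(1-\alpha)\psi(\nu)\\
&\ge\mathbb E\,\psi(\nu+2\alpha\delta_X)\ \ge\ \mathbb E\,\psi(\nu+\delta_X).
\end{aligned}\tag{3}$$

The function $\psi_t(\nu)=\mathbb E\,\Psi\big(\nu+2\sum_{tr<i\le n}\delta_{Z_i}\big)$ is convex and nondecreasing. Applying (3) to it, conditionally on $\mathcal F_{t-1}$, gives $\mathbb E\,\psi_t(N_t)\le\mathbb E\,\psi_{t-1}(N_{t-1})$. Iterating from $t=T$ down to $t=1$ proves the lemma. ∎

### 3.1 Application to Covers

We use three standard facts about classes of VC dimension at most $d$.

- **Sauer's lemma.** The class realizes at most $(eu/d)^d$ labelings of $u\ge d$ points.
- **Haussler's bound** (Haussler, 1995). For any probability measure and any $\varepsilon\in(0,1]$, the class contains an $\varepsilon$-cover of itself in $L_1$ of size at most $e(d+1)(2e/\varepsilon)^d$.
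- **Weighted Rademacher bound.** If $F\subseteq\{0,1\}^u$ has VC dimension at most $d$, $w\in\mathbb R^u$, and the $\epsilon_s$ are independent fair signs, then
$$\mathbb E\max_{f\in F}\sum_sw_s\epsilon_sf_s\le C\sqrt d\,\|w\|_2.\tag{4}$$
This is Dudley's entropy integral combined with Haussler's bound for the measure proportional to $w_s^2$.

**Lemma 6.** *Let $\sigma T\ge d$. There are a set $\mathcal C\subseteq\mathcal H$ with $|\mathcal C|\le e^{4D}$ and a map $h\mapsto\tilde h\in\mathcal C$, both depending only on $\mathcal H,\mu,\sigma,T$, with the following property. Every $\sigma$-smooth sequence satisfies $Q_T(h\ne\tilde h)\le D$ for all $h$, and*

$$W:=\sup_hN_T(h\ne\tilde h)\le28D$$

*with probability at least $1-e^{-D}$.*

**Proof.** Let $n=T\lceil1/\sigma\rceil$. Since $n\le2T^2/d$, we have $(2en/d)^d\le(4T/d)^{2d}=e^{2D}$. Let $\mathcal C$ be Haussler's cover in $L_1(\mu)$ at radius $d/n$, and let $\tilde h$ be a nearest element to $h$. Then $|\mathcal C|\le e(d+1)e^{2D}\le e^{4D}$. The set $A_h=\{h\ne\tilde h\}$ satisfies $Q_T(A_h)\le(T/\sigma)(d/n)\le D$.

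Let $M$ and $M'$ be the counting measures of two independent samples of size $n$ from $\mu$. Apply Lemma 1 to $\Psi(\nu)=\sup_h e^{\nu(A_h)/4}$. Since $\mathbb EM'(A_h)\le d$, Jensen's inequality then gives

$$\mathbb E\,e^{W/4}\le\mathbb E\sup_he^{M(A_h)/2}\le e^{3d/2}\,\mathbb E\sup_he^{(M(A_h)-3M'(A_h))/2}.$$

Exchange the $i$-th points of the two samples with probability $1/2$, independently for each $i$. This leaves their joint law unchanged. Given the points and a set $A_h$, each pair contributes an expected factor of $1$, $e^{-1}$ or $(e^{1/2}+e^{-3/2})/2$, and all three are at most $1$.

The sets $A_h$ have at most $(2en/d)^{2d}\le e^{4D}$ traces on the $2n$ points. Bounding the supremum by the sum over traces gives $\mathbb Ee^{W/4}\le e^{6D}$. Markov's inequality completes the proof. ∎

## 4 Proof of Theorem 2 (PAC-Bayesian Bound Based on Lemma 1)

We use the change of measure inequality of Donsker and Varadhan (1975). For distributions $\rho,\pi$ on a finite set and any function $\phi$,

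$$\mathbb E_\rho\phi\le KL(\rho\|\pi)+\ln\mathbb E_\pi e^\phi.$$

We also represent an average over hypotheses by a few random draws, as Schapire et al. (1998) do in their margin bounds.

**Proof of Theorem 2.** For a fixed set $A$, both

$$\exp\big(\tfrac12Q_t(A)-N_t(A)\big)\qquad\text{and}\qquad\exp\big(N_t(A)-2Q_t(A)\big)\tag{5}$$

are supermartingales. This follows from $1-(1-e^{-1})p\le e^{-p/2}$ and $1+(e-1)p\le e^{2p}$ for $p\in[0,1]$.

For a tuple $\theta=(h_i,h_i')_{i\le2m}\in\mathcal H^{4m}$, define

$$A_\theta=\Big(\bigcup_{i\le m}\{h_i\ne h_i'\}\Big)\cap\Big(\bigcup_{m<i\le2m}\{h_i\ne h_i'\}\Big).$$

Let the prior $\pi_m$ be uniform on $\mathcal C^{4m}$. It depends on $\mu$ but not on the sample. By (5), Markov's inequality and a union bound, with probability at least $1-e^{-D}$,

$$\mathbb E_{\theta\sim\pi_m}\exp\big(\tfrac12Q_t(A_\theta)-N_t(A_\theta)\big)\le T2^me^D\qquad\text{for all }t\le T,\ m\ge1.$$

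We work on the intersection of this event with the event of Lemma 6.

Given $\rho$, draw $\theta\sim\rho^{\otimes2m}$. Let $\tilde\theta$ be obtained by applying $h\mapsto\tilde h$ to each entry. The law of $\tilde\theta$ has divergence at most $\ln|\mathcal C|^{4m}\le16mD$ from $\pi_m$, and $\ln(T2^me^D)\le3mD$. The change of measure inequality gives

$$\mathbb E_\theta\,Q_t(A_{\tilde\theta})\le2\,\mathbb E_\theta\,N_t(A_{\tilde\theta})+38mD.$$

The sets $A_\theta$ and $A_{\tilde\theta}$ differ only within a union of $4m$ sets of the form $\{h\ne\tilde h\}$. This union has $Q_t$-measure at most $4mD$ and $N_t$-measure at most $112mD$. Therefore

$$\mathbb E_\theta\,Q_t(A_\theta)\le2\,\mathbb E_\theta\,N_t(A_\theta)+266mD.$$

For each $x$, the probability that $x\in A_\theta$ is $\big(1-(1-V_\rho(x))^m\big)^2$. For $v\in[0,1]$,

$$(1-e^{-1})\min\{mv,1\}\le1-(1-v)^m\le\min\{mv,1\}.$$

Since $(1-e^{-1})^2>1/3$, inequality (1) follows.

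For (2), start the second supermartingale in (5) at time $\tau$. There are at most $T^2|\mathcal C|^2\le e^{10D}$ choices of $\tau$, $t$ and $g,g'\in\mathcal C$. So, with probability at least $1-e^{-D}$, inequality (2) holds for all sets $\{g\ne g'\}$ with $11D$ in place of $71D$. Passing from $(\tilde h,\tilde h')$ to $(h,h')$ changes the count by at most $56D$ and the $Q$-measure by at most $2D$. The total additive term is $11D+56D+4D=71D$. ∎

## 5 Proof of Theorem 3 (The Regret Bound)

Let $G_t$ be the set of representatives used in round $t$, and let $G_{T+1}$ be the set in force after round $T$. Define

$$V_t(x)=\mathbb E_B\,(\gamma_{t,B}\otimes\gamma_{t,B})\{(h,h'):h(x)\ne h'(x)\}.$$

This function is determined before round $t$, and it equals $V_\rho$ for $\rho=\mathbb E_B[\gamma_{t,B}\otimes\gamma_{t,B}]$. The proof uses three deterministic lemmas, which are proved in Section 5.2.

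**Proof of Theorem 3.** If $\sigma T<d$, the bound is trivial because the regret is at most $T$. Assume that $\sigma T\ge d$.

Let $\bar q_t$ be the learner's conditional probability of a mistake in round $t$, and let $E$ be the number of completed epochs.

**Lemma 7.** *For every sequence of examples,*

$$\sum_{t\le T}\bar q_t-\min_h\sum_{t\le T}\ell_t(h)\le k+4kE+\frac12\sum_{t\le T}V_t(X_t).$$

Taking expectations gives

$$\mathbb E\,\mathrm{Reg}_T\le k+4\,\mathbb E[kE]+\frac12\,\mathbb E\sum_{t\le T}\int V_tp_t\,d\mu.\tag{6}$$

The first term is $O(\sqrt{DT})$, since $D\le2T$. Both $kE$ and $\sum_t\int V_tp_t\,d\mu$ are always at most $T$. The event of Theorem 2 fails with probability at most $3/(4T)$, so its complement contributes $O(1)$. We bound the last two terms on that event, using the following lemma.

**Lemma 8.** *Let $b>0$, and let $f_t:\mathcal X\to[0,1]$ satisfy $\int f_t^2Q_{t-1}\,d\mu\le b$ for all $t\le T$. Then*

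$$\sum_{t\le T}\int f_tp_t\,d\mu\le\frac{2d}\sigma+\sqrt{\frac{2bT\Lambda}{\sigma}}.\tag{7}$$

*If every $f_t$ is an indicator, then also*

$$\sum_{t\le T}\int f_tp_t\,d\mu\le\frac1\sigma+2\sqrt{\frac{bT}\sigma}.\tag{8}$$

*The number of epochs.* Consider a completed epoch $(\tau,t]$, and let $A=\{h\ne\bar h\}$ for a hypothesis $h$ that ended it. Then $N_\tau(A)=0$ and $N_t(A)=k$. By (2),

$$Q_t(A)-Q_\tau(A)\ge(k-71D)/2\ge k/4.$$

By (1), with $m=1$ and $\rho$ concentrated on $(h,\bar h)$,

$$Q_t(A)\le6k+800D\le12k.$$

Set $f_s=\mathbf 1_A$ for the rounds $s$ of this epoch. Do the same for every completed epoch, and set $f_s=0$ in the remaining rounds. Then (8) with $b=12k$ gives

$$\frac{kE}4\le\frac1\sigma+2\sqrt{\frac{12kT}\sigma}.\tag{9}$$

*The disagreement term.* The next lemma is the reason for subsampling.

**Lemma 9.** *For every sequence of examples and every $t$,*

$$\sum_{s<t}V_t(X_s)^2\le C_0d.$$

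Combining it with (1), we get for every integer $1\le m\le2\Lambda$

$$\int\min\{mV_t,1\}^2Q_{t-1}\,d\mu\le6C_0m^2d+800mD\le C_1mD.\tag{10}$$

Let $J=\lceil\log_2\Lambda\rceil$, so that $\Lambda\le2^J\le2\Lambda$. Pointwise,

$$V_t\le\min\{V_t,2^{-J}\}+\sum_{j=1}^J2^{-j}\,\mathbf 1\{V_t>2^{-j}\}.$$

By (10) with $m=2^J$, the first function satisfies the assumption of Lemma 8 with $b=C_1d$. By (10) with $m=2^j$, the $j$-th indicator satisfies it with $b=C_12^jD$. Applying (7) to the former and (8) to the latter gives

$$\sum_{t\le T}\int V_tp_t\,d\mu\le\frac{2d+1}\sigma+\sqrt{\frac{2C_1DT}\sigma}+2\sum_{j\ge1}2^{-j/2}\sqrt{\frac{C_1DT}\sigma}.\tag{11}$$

Since $\sigma T\ge d$, we have $d/\sigma\le\sqrt{dT/\sigma}$. Hence the right-hand sides of (9) and (11) are $O(\sqrt{DT/\sigma})$. Substituting them into (6) proves the theorem. ∎

### 5.1 Extension to Regression

**Proof of Corollary 4.** Again we may assume that $\sigma T\ge d$. For $f$ in the class, let $h_f(x,u)=\mathbf 1\{u<f(x)\}$ on $\mathcal X\times[0,1]$. These functions form a class of VC dimension at most $d$, and we run the binary strategy on it.

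Let $a_t(u)$ be the probability that the binary strategy predicts $1$ at $(X_t,u)$. Predict $\hat y_t=\int_0^1a_t(u)\,du$, and let $g_t\in[-1,1]$ be a subgradient of the revealed loss at $\hat y_t$. Draw a uniform $U_t\in[0,1]$ and, independently, a bit $Y_t$ for which $1-2Y_t$ has mean $g_t$. Feed $((X_t,U_t),Y_t)$ to the binary strategy. These instances are $\sigma$-smooth with respect to $\mu\otimes\mathrm{Unif}[0,1]$, so Theorem 3 gives

$$\mathbb E\sup_f\sum_t(1-2Y_t)\big(a_t(U_t)-h_f(X_t,U_t)\big)\le C\sqrt{DT/\sigma}.$$

By convexity, the regret is at most $\sup_f\sum_tg_t(\hat y_t-f(X_t))$. Also $\mathbb E[(1-2Y_t)a_t(U_t)]=\mathbb E[g_t\hat y_t]$. It remains to bound $\mathbb E\sup_fS(f)$, where

$$S(f)=\sum_t\big[(1-2Y_t)h_f(X_t,U_t)-g_tf(X_t)\big].$$

For fixed $f$, this is a sum of martingale differences bounded by $2$. By the Hoeffding–Azuma inequality, its expected maximum over the cover of Lemma 6 is $O(\sqrt{DT})$.

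If $\tilde f$ is the cover element assigned to $f$, then

$$|S(f)-S(\tilde f)|\le W+\sum_t|f(X_t)-\tilde f(X_t)|.$$

Let $U'_t$ be uniform variables independent of the whole game. The last sum is the expectation, over $U'$, of the number of disagreements between $h_f$ and $h_{\tilde f}$ on the sequence $(X_t,U_t')$. This sequence is also $\sigma$-smooth. Lemma 6, applied to both sequences, gives $\mathbb E\sup_f|S(f)-S(\tilde f)|\le2(28D+1)=O(\sqrt{DT})$. ∎

### 5.2 Proofs of Technical Lemmas for Section 5

**Proof of Lemma 7.** For a finite set $G$, define

$$\Phi_t(G)=-\mathbb E_B\ln\sum_{h\in G}\exp\Big(-\sum_{s\le t}B_s\ell_s(h)\Big).$$

Let $q=\gamma_{t,B}\{h:\ell_t(h)=1\}$. Then $\bar q_t=\mathbb E_Bq$ and $V_t(X_t)=2\,\mathbb E_B[q(1-q)]$.

Apply $e^u\le1+u+u^2$, valid for $|u|\le1$, to $u=q-\ell_t(h)$ and average over $h\sim\gamma_{t,B}$. This gives $\ln(1-q+q/e)\le-q+q(1-q)$. Since $B_t=1$ with probability $1/2$,

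$$\Phi_t(G_t)-\Phi_{t-1}(G_t)=-\tfrac12\,\mathbb E_B\ln(1-q+q/e)\ge\tfrac12\bar q_t-\tfrac14V_t(X_t).\tag{12}$$

Suppose that an epoch ends after round $t$. Each element of $G_{t+1}$ disagrees with its representative in $G_t$ in at most $k$ of the first $t$ rounds. By Sauer's lemma, $\ln|G_{t+1}|\le D\le k$. Hence

$$\Phi_t(G_t)-\Phi_t(G_{t+1})\le k+\ln|G_{t+1}|\le2k.$$

Finally, $\Phi_0(G_1)=0$. Keeping only the representative of a best hypothesis in the sum gives

$$\Phi_T(G_{T+1})\le\tfrac12\Big(\min_h\sum_t\ell_t(h)+k\Big).$$

Summing (12) over $t$ and multiplying by $2$ proves the lemma. ∎

**Proof of Lemma 8.** The argument is a variant of the coverability bound of Xie et al. (2023) and the surprise lemma of Block et al. (2024). For $\lambda>0$ and every $x$,

$$\sum_tp_t(x)\mathbf 1\{Q_{t-1}(x)<\lambda\}\le\lambda+1/\sigma.\tag{13}$$

If $f_t$ is an indicator, then $\int_{\{Q_{t-1}\ge\lambda\}}f_tp_t\,d\mu\le b/(\sigma\lambda)$. Taking $\lambda=\sqrt{bT/\sigma}$ gives (8).

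For (7), take $\lambda=d/\sigma$, so that (13) contributes at most $2d/\sigma$. By Cauchy–Schwarz and $p_t\le1/\sigma$, the rest is at most

$$\sqrt{\frac{bT}\sigma}\,\Big(\int\sum_t\frac{p_t}{Q_{t-1}}\mathbf 1\{Q_{t-1}\ge\lambda\}\,d\mu\Big)^{1/2}.$$

Where $Q_{t-1}\ge\lambda$, the ratio $p_t/Q_{t-1}$ is at most $1$, and hence at most $2\ln(Q_t/Q_{t-1})$. The inner sum therefore telescopes to at most $2\ln(1+Q_T/\lambda)$. By Jensen's inequality, its integral is at most $2\ln(1+\sigma T/d)\le2\Lambda$. ∎

**Proof of Lemma 9.** For $s<t$, let $q_s(B)=\gamma_{t,B}\{h:\ell_s(h)=1\}$ and

$$v_s=V_t(X_s)=2\,\mathbb E_B[q_s(1-q_s)].$$

Fix all bits except $B_s$. Let $q^0$ and $q^1$ be the values of $q_s$ at $B_s=0$ and $B_s=1$. Then

$$1-q^1=\frac{1-q^0}{1-(1-e^{-1})q^0},\qquad\text{so}\qquad q^0-q^1=(1-e^{-1})\,q^0(1-q^1).$$

Since $q^1\le q^0$, the product $q^0(1-q^1)$ is at least $q^0(1-q^0)$ and at least $q^1(1-q^1)$. With the fair signs $\epsilon_s=1-2B_s$, this gives

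$$\mathbb E_B[\epsilon_sq_s]=\tfrac12\,\mathbb E[q^0-q^1]\ge\frac{1-e^{-1}}4\,v_s\ge\frac{v_s}7.$$

The set of vectors $(\ell_s(h))_{s<t}$ has VC dimension at most $d$. By (4),

$$\frac17\sum_{s<t}v_s^2\le\mathbb E_B\sum_{s<t}v_s\epsilon_sq_s\le\mathbb E_B\max_{h\in G_t}\sum_{s<t}v_s\epsilon_s\ell_s(h)\le C\sqrt d\,\|v\|_2.$$

Thus $\|v\|_2^2\le49C^2d$. ∎

## 6 Proof of Theorem 5 (The Lower Bound)

The adversary introduces new points in batches. Each batch takes part in $L$ binary decisions, one at each of $L$ time scales. Every decision selects the option that better fits a set of random labels. Only $O(L)$ decisions are pending at any time, which keeps the VC dimension at $O(L)$. We then run about $d/L$ copies of this construction in parallel.

Set

$$A=2^L,\quad K=\Big\lfloor\frac d{6L}\Big\rfloor,\quad I_0=\sqrt{\frac T{8\sigma KA}},\quad I=A\Big\lfloor\frac{I_0}A\Big\rfloor,\quad R=\Big\lfloor\frac T{2I}\Big\rfloor .$$

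The assumptions give $L\ge1$, $K\ge\max\{1,d/(12L)\}$ and $\sigma T\ge2dA^3\ge12KA^3$. Hence $I_0\ge A$ and $I_0/2\le I\le I_0$. Also $T/(2I)\ge1$, so

$$R\ge\frac T{4I_0}=2\sigma KAI_0=\sqrt{\sigma TKA/2}.$$

In particular,

$$R\ge2\sigma KAI\qquad\text{and}\qquad R\ge2KA^2.\tag{14}$$

The first $2IR\le T$ rounds are divided into $2I$ *stages* of $R$ rounds each.

### 6.1 The Class

We first describe one copy. Batches are indexed by $i\in\{1,\dots,I\}$.

**Blocks and windows.** A *block* of level $j\in\{0,\dots,L-1\}$ is an interval $u=\{r-2^j+1,\dots,r\}$, where $r\le I$ is a positive multiple of $2^j$. Its *window* is the set of stages

$$\mathcal W_u=\{r+2^j,\dots,r+2^{j+1}-1\}.$$

Let $u_j(i)$ be the level-$j$ block containing $i$. The windows of $u_0(i),\dots,u_{L-1}(i)$ are disjoint and occur in this order. They lie strictly between $i$ and $i+2A$, and they end before stage $2I$.

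**Tables.** A *table* for a level-$j$ block $u$ is a function $b_u:\{0,1\}^{L-1-j}\to\{0,1\}$. A collection $b=(b_u)_u$ of tables assigns to each batch a vector $z_i(b)=(z_i^0,\dots,z_i^{L-1})$ by the downward recursion

$$z_i^j=b_{u_j(i)}\big(z_i^{j+1},\dots,z_i^{L-1}\big).\tag{15}$$

The value $z_i^j$ is the same for all $i$ in a level-$j$ block. We call it the *bit* of that block. The *tag* $\tau_i(b)$ is the list of the tables of all blocks whose windows end before stage $i$.

**Hypotheses.** The domain consists of all triples $(i,\tau,a)$, where $\tau$ is a possible tag for batch $i$ and $a\in\{0,1\}^L$. For every collection $b$, let

$$h_b(i,\tau,a)=\begin{cases}\langle a,z_i(b)\rangle\bmod2,&\text{if }\tau=\tau_i(b),\\0,&\text{otherwise.}\end{cases}$$

**Lemma 10.** *The class $\{h_b\}$ has VC dimension at most $6L$.*

**Proof.** Suppose that $m$ points are shattered. Some $h_{b^\circ}$ labels all of them $1$, so all their tags agree with $b^\circ$.

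Consider any $b$. If it matches none of these tags, it labels every point $0$. Otherwise, let $i_0$ be the largest batch index of a point whose tag it matches. Points with a larger index get label $0$. Since the tags are nested, every point with index $i\le i_0$ gets the label $\langle a,z_i(b)\rangle\bmod2$.

A block whose window ends before stage $i_0$ has the same table in $b$ as in $b^\circ$. Its bit is therefore determined by the bits of the larger blocks containing it. Any other level-$j$ block that contains a batch $i\le i_0$ has a right endpoint $r$ with

$$i_0-2^{j+1}<r<i_0+2^j.$$

There are at most three such blocks on each level.

Thus the labeling is determined by $i_0$ and at most $3L$ bits, and $2^m\le1+m8^L$. If $m>6L$, then $8^L<2^{m/2}$ and $m\le2^{m/2}-1$, which contradicts this inequality. ∎

The final domain is the disjoint union of $K$ copies and one extra point $x_0$. A hypothesis chooses a collection $b$ separately in each copy and equals $0$ at $x_0$. The VC dimension is at most $6LK\le d$.

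### 6.2 The Adversary

Call batch $i$ *active* in stage $s$ if $s$ lies in the window of a block containing $i$. That block is unique, and fewer than $2A$ batches of each copy are active in any stage.

Before the game, independently in each copy, the adversary draws a fair sign $\epsilon_{s,i,a}$ for every stage $s$, every batch $i$ active in it, and every $a\in\{0,1\}^L$. It also draws one fair tie-breaking bit for each block.

It then defines the tables in increasing order of level. Let $u$ be a level-$j$ block, $\beta\in\{0,1\}$ and $w\in\{0,1\}^{L-1-j}$. For $i\in u$, let $z_i(\beta,w)$ have coordinates $j,\dots,L-1$ equal to $(\beta,w)$, with the lower coordinates given by (15). Put

$$S_u(\beta,w)=\sum_{s\in\mathcal W_u}\sum_{i\in u}\sum_{a\in\{0,1\}^L}\epsilon_{s,i,a}(-1)^{\langle a,z_i(\beta,w)\rangle}.$$

Let $b_u(w)$ be the value of $\beta$ that maximizes $S_u(\beta,w)$, or the tie-breaking bit of $u$ if the two values are equal. The table $b_u$ depends only on tie-breaking bits and on signs from stages up to the end of $\mathcal W_u$.

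The measure $\mu$ gives mass $1/2$ to $x_0$. It spreads the rest uniformly over the $KIA$ points $(i,\tau_i(b),a)$ of all the copies.

In each round of stage $s$, each of these points whose batch is active is drawn with probability $1/R$. The remaining probability goes to $x_0$. After the last stage, the instance is always $x_0$. By (14), this defines a probability distribution with density at most

$$\max\{2KIA/R,\ 2\}\le1/\sigma.$$

On the first occurrence of $(i,\tau_i(b),a)$ in stage $s$, the label is given by $(-1)^{Y_t}=\epsilon_{s,i,a}$. All other labels are fresh fair bits.

### 6.3 The Regret

**Proof of Theorem 5.** With the tags removed, the sequence of instances is independent of all the signs and tie-breaking bits. Every tag shown up to stage $s$ depends only on tie-breaking bits and on signs from stages before $s$. Each sign is used as a label at most once. Consequently, $Y_t$ is a fair bit given everything the learner has seen, including $X_t$. The learner's expected loss is therefore $T/2$, for binary predictions as well as under the absolute loss.

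We compare it with the hypothesis $h^*$ that uses the adversary's tables. Fix a copy, a level-$j$ block $u$ and a vector $w$. Let $\mathcal G_j$ be generated by the signs and tie-breaking bits of the blocks of level at most $j$, and let $\mathcal G_{-1}$ be trivial.

For every $i\in u$, the vectors $z_i(0,w)$ and $z_i(1,w)$ are distinct. Their inner products with $a$ thus differ modulo $2$ for exactly half of all $a$. Given $\mathcal G_{j-1}$, both $S_u(0,w)$ and $S_u(1,w)$ have mean zero, and their difference is twice a sum of $4^jA/2$ independent fair signs. By Khintchine's inequality (Szarek, 1976), a sum of $N$ fair signs has expected absolute value at least $\sqrt{N/2}$. Hence

$$\mathbb E\max_\beta S_u(\beta,w)=\tfrac12\,\mathbb E\big|S_u(0,w)-S_u(1,w)\big|\ge\frac{2^j\sqrt A}2.\tag{16}$$

Let $w_u$ be the vector of bits of the blocks strictly containing $u$. We claim that $w_u$ is uniform given $\mathcal G_j$. This is trivial at the top level. Suppose that it holds for the parent $u'$ of $u$. For each fixed $w$, the bit $b_{u'}(w)$ is $\mathcal G_{j+1}$-measurable. It is fair given $\mathcal G_j$, because negating the signs of $u'$ and flipping its tie-breaking bit flips it. Since $w_{u'}$ is uniform given $\mathcal G_{j+1}$, the vector $w_u=(b_{u'}(w_{u'}),w_{u'})$ is uniform given $\mathcal G_j$. This proves the claim.

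The sums $S_u(\beta,w)$ are $\mathcal G_j$-measurable, so (16) remains true with $w_u$ in place of $w$. Each level $j$ has $I/2^j$ blocks. Therefore, in each copy,

$$\mathbb E\sum_{s,i,a}\epsilon_{s,i,a}(-1)^{\langle a,z_i(b)\rangle}=\sum_u\mathbb E\max_\beta S_u(\beta,w_u)\ge\frac{LI\sqrt A}2.$$

Each sign is used as a label with the same probability $1-(1-1/R)^R\ge1/2$, and this event is independent of the signs and the tables. The fresh labels are independent of $h^*(X_t)$. Since $\ell_t(h^*)=\frac12-\frac12(-1)^{Y_t+h^*(X_t)}$, we obtain

$$\mathbb E\,\mathrm{Reg}_T\ge\frac12\cdot\frac12\cdot K\cdot\frac{LI\sqrt A}2\ge\frac L{16}\sqrt{\frac{KT}{8\sigma}}\ge\frac1{160}\sqrt{\frac{dTL}\sigma}.$$

The last two steps use $I\ge I_0/2$ and $K\ge d/(12L)$. ∎

## 7 Discussion

We determined the minimax regret of smoothed online learning with an unknown base measure, up to a universal constant, for $\sigma\le1/2$, $T\ge16d/\sigma^2$ and $d\ge\max\{6,\ln(4T/d)\}$. The adversary of Theorem 5 fixes all its instance distributions before the game and ignores the learner's predictions. In this range, adaptivity therefore increases the minimax regret by at most a constant factor.

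The logarithm has a matching explanation in the two bounds. In Lemma 8 it counts how many times the cumulative density at a point can double. In the lower bound, each doubling of the density on a batch is used for one more decision that the learner cannot anticipate.

Our results leave some ranges open. When $d$ is much smaller than $\ln(T/d)$, the bounds differ by a factor of order $\sqrt{\ln(T/d)/d}$. In particular, we do not know whether a factor growing with $T$ is needed for fixed $d$. A gap also remains when $\ln(\sigma T/d)$ is much smaller than $\ln(T/d)$, and our lower bound does not cover $\sigma>1/2$. Finally, the strategy may keep up to $(eT/d)^d$ representatives. We do not know whether the same rate can be reached with polynomially many calls to an empirical risk minimization oracle.
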